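\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{Brown--Resnick limits for the extremes of nonlinear\\
stochastic heat and vorticity equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown--Resnick processes are usually justified as limits of maxima of Gaussian
fields. We show that they also arise from nonlinear dynamics whose distribution
is unknown. We consider stationary solutions of stochastic reaction--diffusion
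equations with multiplicative Gaussian noise that is white in time and rough in
space. Under growth conditions on the coefficients and a light-tail condition,
suitably rescaled extremal increments are asymptotically Gaussian, and the
maxima of $n$ independent copies converge to a space-time Brown--Resnick process
whose variogram does not depend on the nonlinearities. The convergence is in
finite-dimensional distributions, along a set of integers $n$ of logarithmic
density one. No tail asymptotics are assumed. The convergence holds along all
integers if the marginal law is in the Gumbel domain of attraction and the
damping is at least linear. As an application, we obtain the density-one result
for the vorticity of the damped two-dimensional Navier--Stokes equation with
rough additive forcing.
\end{abstract}

\section{Introduction}

A max-stable model for an environmental variable implicitly makes a claim about
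the daily process, namely that its large values are attracted by the model. For
the H\"usler--Reiss distribution and the Brown--Resnick process, Engelke et al.\
(2015) gave this claim a simple form. Given a large value at one site, the
increments from that site are approximately Gaussian, with mean equal to minus
one half of the variance. They based several estimators on these \emph{extremal
increments} and fitted a fractal variogram to daily wind speeds. They also
pointed out that little theory links models for the daily process to models for
its extremes. Their argument for the H\"usler--Reiss model is that daily data
may be close to normal.

The available limit theorems support this argument. They cover Gaussian vectors
and fields (Brown and Resnick, 1977; H\"usler and Reiss, 1989; Kabluchko et al.,
2009), elliptical and chi-square vectors (Hashorva, 2006; Hashorva et al., 2012)
and squared Bessel processes (Das et al., 2015). For high excursions of
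one-dimensional diffusions see Berman (1982). In each case the law of the daily
process is explicit. Physical fields, in contrast, are described by nonlinear
evolution equations, and typically even their marginal law is unknown.

Two kinds of results on such equations come close to our question. First, under
the original probability measure, small increments of a nonlinear stochastic
heat equation behave like those of the linear equation (Foondun et al., 2015).
This does not describe the field on an event of probability $1/n$, where the
increments must acquire a mean. Second, there are estimates of the marginal tail
(Conus et al., 2013; Moinat and Weber, 2020). For the KPZ equation, Ganguly and
Hegde (2022) obtain sharp exponents for one- and two-point tails. A limit theorem
for maxima, however, requires ratios of tail probabilities up to a factor
$1+o(1)$. To our knowledge, no Brown--Resnick limit has been established for a
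general class of nonlinear stochastic partial differential equations.

\medskip

In this paper we prove such a theorem for stationary solutions of
\begin{align}\label{spde}
  \partial_t X=-(-\Delta)^{a/2}X+b(X)+\sigma(X)\dot W ,
\end{align}
where the noise $\dot W$ is white in time and rough in space. We impose growth
conditions on $b$ and $\sigma$, and an integrability condition on the upper
tail. Then, for all sample sizes outside a set of logarithmic density zero, the
rescaled maxima are asymptotically Brown--Resnick in the sense of
finite-dimensional distributions. The functions $b$ and $\sigma$ affect only the
normalizing constants. Already the convergence of the univariate maxima is part
of the conclusion. For $a=2$ the result extends to transport by an
incompressible velocity that may depend on $X$, provided that both fields have
sub-Gaussian tails. We verify this condition for damped two-dimensional
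Navier--Stokes flow.

The proof uses stationarity in place of tail asymptotics. Since all sites have
the same law, a spatial average can hardly be near a high level unless most of
the averaged values are near that level. This linearizes the equation on the
rare event. In the limit, the marginal tail solves a heat equation on an
infinite past and is therefore a mixture of exponentials. A counting argument
shows that at most levels there is only one exponential. Finally, a convexity
argument identifies the law of the extremal increments. Mixtures of exponentials
play a similar role for stationary systems of independent particles (Liggett,
1978; Kabluchko, 2010), and the use of Laplace transforms on the simplex goes
back to Kabluchko et al.\ (2009).

Section~\ref{sec_models} introduces the two classes of processes, and
Section~\ref{sec_limit} states the limit theorems. In Section~\ref{sec_appl} they
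are applied to specific equations. Section~\ref{sec_disc} discusses their scope.
All proofs are collected in the Appendix.

\section{Brown--Resnick processes and stochastic heat equations}
\label{sec_models}

\subsection{Brown--Resnick processes}

We write $z=(t,x)\in\R\times\R^d$. Let $G_1,G_2,\dots$ be independent centered
Gaussian fields with stationary increments, $G_i(0)=0$ and variogram
$\gamma(z)=\E G_i(z)^2$. Let $\{U_i\}$ be an independent Poisson process with
intensity $e^{-u}du$. The Brown--Resnick process associated to $\gamma$ is
\[
  \xi(z)=\max_{i\in\N}\,\{U_i+G_i(z)-\gamma(z)/2\}.
\]
It is stationary and max-stable with standard Gumbel margins (Kabluchko et al.,
2009). For distinct points $z_0,\dots,z_k$ put $\Gamma_{ii'}=\gamma(z_i-z_{i'})$.
The vector $(\xi(z_0),\dots,\xi(z_k))$ has a H\"usler--Reiss distribution. In the
coordinates $y_0$ and $\Delta_i=y_i-y_0$, $1\le i\le k$, its exponent measure is
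\begin{align}\label{expmeas}
  e^{-y_0}dy_0\otimes Q_\Gamma,\qquad
  Q_\Gamma=N\Big(\big(-\tfrac12\Gamma_{i0}\big)_i,\
  \tfrac12\big(\Gamma_{i0}+\Gamma_{i'0}-\Gamma_{ii'}\big)_{i,i'}\Big)
\end{align}
(Engelke et al., 2015). Whenever $\lambda_0+\dots+\lambda_k=1$, a direct
calculation gives
\begin{align}\label{laplace}
  \int\exp\Big(\sum_{i=1}^k\lambda_i\Delta_i\Big)\,Q_\Gamma(d\Delta)
  =\exp\big(-\tfrac14\lambda^\top\Gamma\lambda\big).
\end{align}

\subsection{The daily process}

Fix $a\in(0,2]$ and let $p_s$ be the probability density on $\R^d$ with Fourier
transform $e^{-s|\omega|^a}$; we put $p_0=\delta_0$. Fix $\beta\in(0,a)$ such that
either $\beta<d$ or $\beta=d=1$. Put $K_0(dx)=|x|^{-\beta}dx$ in the first case and
$K_0=\delta_0$ in the second.

The noise $\dot W$ is centered Gaussian and white in time. Its spatial covariance
is a nonnegative, symmetric, nonnegative definite measure $K$. Throughout we
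assume that, for all $s>0$ and $x\in\R^d$,
\begin{align}\label{noise}
  (p_s*K)(x)\le C(1+s^{-\beta/a}),\qquad
  \lim_{\ell\downarrow0}\ell^\beta(p_{\ell^as}*K)(\ell x)=(p_s*K_0)(x).
\end{align}
This holds if $K$ has a density $k(x)|x|^{-\beta}$ with $k$ bounded and $k(x)\to1$
as $x\to0$, and it holds for space-time white noise if $d=1<a$. It also holds for
the periodic analogs of these noises, so equations on a torus are included.

A \emph{solution} of \eqref{spde} is a predictable field such that, for all real
$s<t$ and all $x$,
\begin{align*}
  X(t,x)={}&\int p_{t-s}(x-y)X(s,y)\,dy
  +\int_s^t\!\!\int p_{t-r}(x-y)\,b(X(r,y))\,dy\,dr\\
  &+\int_s^t\!\!\int p_{t-r}(x-y)\,\sigma(X(r,y))\,W(dr,dy)
\end{align*}
almost surely; see Dalang (1999). Write $\jp u=1+|u|$ and fix an integer
$q\ge2$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] All $X(t,x)$ have the same distribution function $F$, and
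$\int|x|^q\,dF(x)<\infty$.
\item[(A2)] The function $\sigma$ is Lipschitz and $b$ is continuous. There are
$C$ and $u_0$ with $F(u_0)<1$ such that, for all $u\ge u_0$ and all $x$ in the
support of $F$,
\begin{gather*}
  \sigma(u)>0,\qquad b(u)\le C\sigma(u),\qquad
  |\sigma(x)|\le C\sigma(u)\ \text{ if }x\le u,\\
  |b(x)-b(u)|\le C\Big(1+\frac{|b(u)|}{\jp u}\Big)
  \Big(1+\frac{x_+}{\jp u}\Big)^{q-1}|x-u|.
\end{gather*}
\item[(A3)] With $\Psi(x)=\int_{u_0}^{\max(x,u_0)}dy/\sigma(y)$, we have
$\int e^{\lambda\Psi}dF<\infty$ for every $\lambda>0$.
\end{enumerate}
Assumption (A1) is the only form of stationarity that we need. Assumption (A2)
allows Lipschitz drifts and, for nonnegative solutions, polynomial damping. If
$\sigma$ is bounded away from $0$ and $\infty$, then (A3) says that the upper tail
is lighter than every exponential. If $\sigma(x)=x$, it says that the upper tail
is lighter than every power.

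\subsection{The limiting variogram}

Put $\alpha=a-\beta\in(0,2)$. Let $\mu$ be the measure with Fourier transform
$K_0$; it is a multiple of $|\omega|^{\beta-d}d\omega$. From now on
\begin{align}\label{vario}
  \gamma(t,x)=\int\frac{1-e^{-|t||\omega|^a}\cos(\omega\cdot x)}{|\omega|^a}\,\mu(d\omega)
  =\frac1\pi\iint\frac{1-\cos(\tau t+\omega\cdot x)}{\tau^2+|\omega|^{2a}}
  \,d\tau\,\mu(d\omega).
\end{align}
This is the equilibrium variogram of the linear equation with $b=0$, $\sigma=1$
and $K=K_0$. By the second formula, $\Gamma$ is strictly conditionally negative
definite for distinct points. By scaling, $\gamma(0,x)=c_1|x|^\alpha$ and
$\gamma(t,0)=c_2|t|^{\alpha/a}$. For $a=2$ and $d\ge2$, every exponent
$\alpha\in(0,2)$ occurs.

\section{Limit theorems}\label{sec_limit}

Let $\bar F=1-F$, and let $X$ without arguments denote a variable with law $F$.
We normalize by
\begin{align}\label{norming}
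  u_n=\inf\{u:\bar F(u)\le1/n\},\qquad \eps_n=n\,\E(X-u_n)_+,\qquad
  \ell_n=\Big(\frac{\eps_n}{\sigma(u_n)}\Big)^{2/\alpha},
\end{align}
and put
\[
  Y_n(t,x)=\frac{X(\ell_n^at,\ell_nx)-u_n}{\eps_n}.
\]
A set $\mathcal N\subset\N$ has \emph{logarithmic density one} if
$\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$.

\subsection{Reaction--diffusion equations}

\begin{theo}\label{thm_main}
Let $X$ be a solution of \eqref{spde} that satisfies (A1)--(A3). There is a set
$\mathcal N$ of logarithmic density one such that, as $n\to\infty$ in $\mathcal N$,
we have $\ell_n\to0$ and the following hold.
\begin{enumerate}
\item For all distinct $z_0,\dots,z_k$,
\[
  \Big(Y_n(z_0),\,\big(Y_n(z_i)-Y_n(z_0)\big)_{1\le i\le k}\ \Big|\ Y_n(z_0)>0\Big)
  \stackrel d\longrightarrow\mathrm{Exp}(1)\otimes Q_\Gamma .
\]
\item The pointwise maximum of $n$ independent copies of $Y_n$ converges in
finite-dimensional distributions to the Brown--Resnick process associated to
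\eqref{vario}.
\end{enumerate}
\end{theo}

The exceptional set comes only from the marginal law. It disappears under the
usual assumption on the margins.

\begin{theo}\label{thm_all}
Let $X$ be a solution of \eqref{spde} that satisfies (A1) and (A2). Suppose that
$F$ is in the Gumbel max-domain of attraction and that
$\eps_n=o(\sigma(u_n)+|b(u_n)|)$. Then the conclusions of Theorem~\ref{thm_main}
hold with $\mathcal N=\N$. The condition on $\eps_n$ holds automatically if
$\sigma(u)+|b(u)|\ge cu$ for some $c>0$ and all large $u$.
\end{theo}

\begin{rem}\label{rem_stat}
In the original spatial units, and at distances of order $\ell_n$, the theorems
give the fractal model $|h/s_n|^\alpha$ fitted by Engelke et al.\ (2015), with
\[
  \alpha=a-\beta,\qquad s_n=c_1^{-1/\alpha}\big(\eps_n/\sigma(u_n)\big)^{2/\alpha}.
\]
Thus the shape parameter is determined by the diffusion and the noise, and it
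does not depend on the threshold. The scale parameter tends to zero, at a rate
given by the marginal mean excess and the noise amplitude at the threshold. A
linear change of the spatial coordinates yields geometric anisotropy.
\end{rem}

\subsection{Equations with transport}

Now let $a=2$ and consider
\begin{align}\label{adv}
  \partial_tX+\nabla\cdot(VX)=\Delta X+b(X)+\sigma(X)\dot W .
\end{align}
Here $V$ is a predictable, divergence-free vector field, which may depend on $X$
and $W$ in any way. The definition of a solution acquires the additional term
$\int_s^t\int\nabla_yp_{t-r}(x-y)\cdot V(r,y)X(r,y)\,dy\,dr$.

\begin{theo}\label{thm_adv}
Let $X$ be a solution of \eqref{adv} that satisfies (A1). Suppose that $\sigma$ is
Lipschitz with $0<\inf\sigma\le\sup\sigma<\infty$, that $b$ is bounded above on
$[0,\infty)$, and that
\[
  |b(x)-b(y)|\le C(1+|x|+|y|)^2|x-y|,\qquad x,y\in\R.
\]
If $\sup_z\E\big(e^{cX(z)^2}+e^{c|V(z)|^2}\big)<\infty$ for some $c>0$, then the
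conclusions of Theorem~\ref{thm_main} hold, with the same variogram.
\end{theo}

\section{Applications}\label{sec_appl}

\subsection{Three reaction terms}

First let $b(x)=-\lambda x+b_0(x)$, where $\lambda>0$ and $b_0$ is bounded and
Lipschitz. Let $\sigma$ be Lipschitz and bounded away from $0$ and $\infty$. Then
(A2) holds with $q=2$. Under (A1), $X(0,0)$ is the sum of three terms:
$e^{-\lambda T}\int p_T(y)X(-T,y)\,dy$, a bounded term, and the terminal value of a
continuous martingale whose quadratic variation is bounded uniformly in $T$.
Letting $T\to\infty$ shows that $F$ is sub-Gaussian. Hence
Theorem~\ref{thm_main} applies to every solution that satisfies (A1).

Second, consider the Fisher--KPP equation in a random environment, that is,
$b(x)=x-x^2$ and $\sigma(x)=\lambda x$. Theorem~\ref{thm_main} applies to every
nonnegative, nonzero stationary solution with finite moments of all orders. For
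$a=2$, white noise on the circle and small $\lambda>0$, such solutions are
provided by Khoshnevisan et al.\ (2023).

Third, let $a=2$, $K=K_0$ and $b(x)=-x^3+b_0(x)$, with $b_0$ and $\sigma$ as in the
first example. This includes double-well dynamics. Continuous solutions have
lighter than Gaussian tails (Moinat and Weber, 2020). Hence
Theorem~\ref{thm_adv}, with $V=0$, applies to those that satisfy (A1).

\subsection{Two-dimensional Navier--Stokes flow}

On the torus $\mathbb T^2=\R^2/\mathbb Z^2$, the vorticity $X$ of an incompressible
fluid with friction $\lambda>0$ and random forcing satisfies
\begin{align}\label{ns}
  \partial_tX+\nabla\cdot(VX)=\Delta X-\lambda X+\dot W,\qquad
  V=\nabla^\perp\Delta^{-1}\Big(X-\int_{\mathbb T^2}X\Big).
\end{align}
For stationary solutions of randomly forced two-dimensional flows see Kuksin and
Shirikyan (2012). We assume that $K$ is periodic, satisfies \eqref{noise} with
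$a=2$ and $\beta\in(0,2)$, and has a density in $L^p(\mathbb T^2)$ for some $p>1$. An
example is the periodization of a Bessel kernel with singularity $|x|^{-\beta}$.
Here no assumption on the tails is needed.

\begin{theo}\label{thm_ns}
Let $X$ be a continuous solution of \eqref{ns} that is stationary in time and
space. Then the conclusions of Theorem~\ref{thm_main} hold, with
$\alpha=2-\beta$.
\end{theo}

\section{Discussion}\label{sec_disc}

For the equations considered here, the Brown--Resnick model does not require
daily data that are close to normal. It results from diffusion, rough forcing
and identical margins. Gaussian extremal increments, together with the relation
between their mean and variance, persist under nonlinear reaction,
state-dependent noise and transport. Remark~\ref{rem_stat} also gives a
prediction that could be checked on data, since it ties the decay of the fitted
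range to the marginal mean excess.

The results have several limitations. As in the Gaussian case, they concern
distances that shrink with the threshold, and the roughness of the forcing is
essential for the proof. We do not know whether the exceptional set in
Theorem~\ref{thm_main} can be infinite. Lemma~\ref{lem_mix} leaves room for levels
at which two exponential rates coexist. We have not proved functional
convergence, or convergence of the moments of the extremal increments. The latter
would be needed for consistency of the moment estimators of Engelke et al.\
(2015).

\appendix
\setcounter{section}{1}
\setcounter{theo}{0}
\section*{Appendix}

Constants $C,c>0$ may change from line to line. Until the proof of
Theorem~\ref{thm_adv}, we consider \eqref{spde} under (A1) and (A2).

\subsection*{Linearization at a high level}

Consider levels $u_j\ge u_0$, scales $\eps_j>0$ and weights $w_j>0$. Write
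$\P_j=w_j\P$ and $\E_j=w_j\E$. We call the sequence $(u_j,\eps_j,w_j)$
\emph{admissible} if
\begin{gather}
  \eps_j=o(\jp{u_j}),\qquad \eps_j=o(\sigma(u_j)+|b(u_j)|),\label{small}\\
  \sup_j\E_j\Big(\frac{X-u_j}{\eps_j}-y\Big)_+^q<\infty
  \quad\text{for every }y\in\R.\label{bdd}
\end{gather}
We call it \emph{regular} if, in addition, $\P_j(X>u_j+\eps_jy)\to e^{-y}$ for every
$y\in\R$.

For an admissible sequence we provisionally use the spatial scale
\[
  \ell_j=\min\big\{(\eps_j/\sigma(u_j))^{2/\alpha},\ (\eps_j/|b(u_j)|)^{1/a}\big\},
\]
which tends to zero by \eqref{small}. The field
$Y_j(t,x)=(X(\ell_j^at,\ell_jx)-u_j)/\eps_j$ solves
\[
  \partial_tY_j=-(-\Delta)^{a/2}Y_j+B_j+A_j\dot W_j,\qquad
  B_j=\frac{\ell_j^a\,b(X)}{\eps_j},\quad
  A_j=\frac{\ell_j^{\alpha/2}\sigma(X)}{\eps_j}.
\]
The covariance $K_j$ of $\dot W_j$ satisfies
$(p_s*K_j)(x)=\ell_j^\beta(p_{\ell_j^as}*K)(\ell_jx)$. Let $\kappa_j$ and $\theta_j$ be
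the values of $B_j$ and $A_j$ at $X=u_j$. Then $\max(\theta_j,|\kappa_j|)=1$, and
$\kappa_j\le C\ell_j^{a-\alpha/2}$ by (A2). The same assumption gives, for large $j$,
\[
  |A_j-\theta_j|\le C\ell_j^{\alpha/2}|Y_j|,\qquad
  |B_j-\kappa_j|\le C\big(\ell_j^a+\eps_j/\jp{u_j}\big)\big(1+(Y_j)_+\big)^{q-1}|Y_j|,
\]
and $|A_j|\le C$ where $Y_j\le0$. With $Z_j=(Y_j)_++(Y_j)_+^q$ we conclude that
\begin{align}\label{envelope}
  (A_j-\theta_j)^2+|B_j-\kappa_j|\le\delta_j\big((Y_j)_-+Z_j\big),\qquad\delta_j\to0 .
\end{align}
By (A1) and \eqref{bdd}, $\E_jZ_j(z)$ is bounded uniformly in $j$ and $z$.

For a probability measure $\rho$ on $\R^d$ put $Y_j(t,\rho)=\int Y_j(t,x)\rho(dx)$.
Jensen's inequality and (A1) yield
\begin{align}\label{jensen}
  \E_j\psi(Y_j(t,\rho))\le\E_j\psi(Y_j(0,0))\qquad\text{for all convex }\psi\ge0 .
\end{align}
In particular, $\P_j(Y_j(t,\rho)\ge-R)$ is bounded for each $R$, uniformly in $j$,
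$t$ and $\rho$.

To avoid repeated extraction of subsequences, we take limits in $j$ along an
arbitrary free ultrafilter. A limit that does not depend on the ultrafilter is an
ordinary limit. The limits $\theta$ of $\theta_j$ and $\kappa$ of $\kappa_j$ satisfy
\begin{align}\label{thetakappa}
  \kappa\le0\le\theta,\qquad\max(\theta,|\kappa|)=1 .
\end{align}

Fix times $t_i$ and probability measures $\rho_i$, $0\le i\le k$. For $s\le t_i$ put
$f^i_s=\rho_i*p_{t_i-s}$ and $M^i_s=Y_j(s,f^i_s)$, and for $s>t_i$ put
$M^i_s=M^i_{t_i}$. Let $\nu_s$ be the vague limit of $\P_j(M_s\in\cdot)$ on
$\R^{k+1}$. Define
\[
  c_{ii'}(s)=\iint(p_{t_i+t_{i'}-2s}*K_0)(x-x')\,\rho_i(dx)\rho_{i'}(dx')
  \quad\text{if }s<\min(t_i,t_{i'}),
\]
and $c_{ii'}(s)=0$ otherwise.

\begin{lem}\label{lem_lin}
For an admissible sequence, $\varphi\in C_c^\infty(\R^{k+1})$ and $s_1<s_2$,
\begin{align}\label{weak}
  \int\varphi\,d\nu_{s_2}-\int\varphi\,d\nu_{s_1}
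  =\int_{s_1}^{s_2}\!\!\int\Big(\kappa\sum_{i:\,t_i>s}\partial_i\varphi
  +\frac{\theta^2}2\sum_{i,i'}c_{ii'}(s)\,\partial_i\partial_{i'}\varphi\Big)\,d\nu_s\,ds .
\end{align}
\end{lem}

\begin{proof}
Let $\langle\cdot,\cdot\rangle_j$ be the inner product defined by $K_j$. By the
semigroup property and the stochastic Fubini theorem, $M$ has a modification that
is a continuous semimartingale with square integrable martingale part. Before
time $t_i$, the drift of $M^i$ is $\int f^i_sB_j\,dy$. Before time
$\min(t_i,t_{i'})$, the covariation of $M^i$ and $M^{i'}$ has density
$\langle f^i_sA_j,f^{i'}_sA_j\rangle_j$.

Let $\varphi$ be supported in $[-R,R]^{k+1}$ and put
$\Omega_s=\{M_s\in[-R,R]^{k+1}\}$. By \eqref{jensen}, $\P_j(\Omega_s)\le C$. The key
observation is that, on $\Omega_s$ and for $s<t_i$,
\begin{align}\label{key}
  \int f^i_s\,(Y_j)_-\,dy=\int f^i_s\,(Y_j)_+\,dy-M^i_s\le\int f^i_sZ_j\,dy+R .
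\end{align}
Put $e^i_s=\int f^i_s\{(A_j-\theta_j)^2+|B_j-\kappa_j|\}\,dy$. From \eqref{envelope}
and \eqref{key} we obtain $\E_j(e^i_s;\Omega_s)\le C\delta_j$, uniformly in $s$. The
drift of $M^i$ differs from $\kappa_j$ by at most $e^i_s$.

Since $K_j$ is nonnegative and symmetric, we have
$\langle fg,fg\rangle_j\le\|f*K_j\|_\infty\int fg^2$ for $f\ge0$. By \eqref{noise},
$\|f^i_s*K_j\|_\infty\le H_i(s):=C(1+(t_i-s)^{-\beta/a})$. Therefore
\[
  \big|\langle f^i_sA_j,f^{i'}_sA_j\rangle_j-\theta_j^2\langle f^i_s,f^{i'}_s\rangle_j\big|
  \le\sqrt{H_i(s)H_{i'}(s)}\,\Big(\sqrt{e^i_s}+\sqrt{e^{i'}_s}+\sqrt{e^i_se^{i'}_s}\Big).
\]
By the Cauchy--Schwarz inequality, the $\P_j$-integral of the last bracket over
$\Omega_s$ is $O(\delta_j^{1/2})$. The functions $H_i$ are locally integrable, because
$\beta<a$. Moreover, $\langle f^i_s,f^{i'}_s\rangle_j\to c_{ii'}(s)$ by \eqref{noise},
pointwise and locally in $L^1(ds)$.

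Now apply It\^o's formula to $\varphi(M_s)$ and take $\E_j$. This gives
\eqref{weak} up to $o(1)$, with $\P_j(M_s\in\cdot)$, $\kappa_j$ and $\theta_j$ in place
of their limits. The same bounds show that the functions
$s\mapsto\E_j\varphi(M_s)$ are locally equicontinuous, so they converge locally
uniformly. This also applies to the derivatives of $\varphi$, and we may pass to
the limit under the time integral.
\end{proof}

We shall repeatedly use the function
\[
  v(T)=\int_0^T(p_{2s}*K_0)(0)\,ds=c\,T^{\alpha/a}.
\]
Since $0<\alpha/a<1$, we have $v(T)\to\infty$, $v(T)=o(T)$ and $v(T+s)-v(T)\to0$ as
$T\to\infty$.

\begin{lem}\label{lem_mix}
For an admissible sequence, the vague limit of $\P_j((X-u_j)/\eps_j\in\cdot)$ has a
density of the form $\int e^{-\lambda y}\,\Xi(d\lambda)$, where $\Xi$ is a possibly
zero measure on $(0,\infty)$.
\end{lem}

\begin{proof}
Use \eqref{weak} with $k=0$, $t_0=0$ and $\rho_0=\delta_0$. The limit in question is
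$\nu_0$. If $\theta=0$, then $\kappa=-1$ and $\nu_0(y,\infty)=\nu_{-T}(y+T,\infty)$. By
\eqref{jensen} this is $O(T^{-q})$, so $\nu_0=0$.

Let $\theta>0$. Shift $\nu_s$ by $-\kappa s$ and introduce the time
$t=-\theta^2v(-s)$. We obtain a nonnegative distributional solution of
$\partial_t=\frac12\partial_y^2$ on $(-\infty,0)\times\R$, and such a solution is smooth.
By Widder (1963), every nonnegative solution on this half-plane equals
$\int\exp(-\lambda y+\lambda^2t/2)\,\Xi(d\lambda)$ for some measure $\Xi$ on $\R$; see
also Lin and Zhang (2019). Let $t\uparrow0$, using monotone convergence and the
vague continuity of $s\mapsto\nu_s$. Finally, $\Xi$ is carried by $(0,\infty)$
because $\nu_0(0,\infty)<\infty$.
\end{proof}

\subsection*{Identification of the limit}

\begin{lem}\label{lem_hom}
Let $\nu$ be a measure on $\R^{k+1}$ with $\nu(y_0>y)\le Ce^{-y}$ for all $y$. Suppose
that, for arbitrarily large $v$, $\nu$ is the convolution of some measure with
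$N(0,v\1\1^\top)$. Then $\nu=e^{-y_0}dy_0\otimes Q(d\Delta)$ for a finite measure $Q$.
\end{lem}

\begin{proof}
Fix a Borel set $D\subset\R^k$. The measure $e^y\nu(y_0\in dy,\Delta\in D)$ has mass
at most $C$ on unit intervals. Exponential tilting only shifts a normal density
and multiplies it by a constant. Hence this measure equals $\chi*N(0,v)$ for some
measure $\chi\ge0$. For $v\ge1$ it follows that $\chi$ has mass at most $C\sqrt v$ on
intervals of length $\sqrt v$. Summing over such intervals, we see that the density
of $\chi*N(0,v)$ has derivative at most $C/\sqrt v$ in absolute value. Since $v$ is
arbitrarily large, the density is a constant $Q(D)$.
\end{proof}

\begin{prop}\label{prop_reg}
For a regular sequence, $\ell_j=(\eps_j/\sigma(u_j))^{2/\alpha}$ for all large $j$. The
fields $Y_j$ satisfy assertion 1 of Theorem~\ref{thm_main}. If the $w_j$ are
integers tending to infinity, then assertion 2 holds for the maximum of $w_j$
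copies.
\end{prop}

\begin{proof}
By \eqref{bdd} and \eqref{jensen}, first moments converge along with the measures,
and
\begin{align}\label{expbound}
  \int(y_0-y)_+\,d\nu_s=\lim_j\E_j(M^0_s-y)_+\le e^{-y}.
\end{align}
In particular, $\nu_s(y_0\ge y)\le e^{1-y}$.

\emph{Step 1: a convolution identity.} Let $\nu=\nu_s$ for $s\ge\max_it_i$. For
$-T\le\min_it_i$ put $C_T=(\int_{-T}^\infty c_{ii'}(s)\,ds)_{i,i'}$. We claim that
\begin{align}\label{conv}
  \nu=\nu_{-T}*N\big(\kappa(t_i+T)_i,\ \theta^2C_T\big).
\end{align}
Let $\varphi\in C_c^\infty$. Let $\varphi_s(y)$ be the expected final value of
$\varphi$ for the Gaussian process with the generator in \eqref{weak}, started from
$y$ at time $s$. Then $\varphi_s$ solves the backward equation, and
$|\varphi_s(y)|+|\nabla\varphi_s(y)|\le Ce^{-c|y|^2}$ for $s\ge-T$. Equation
\eqref{weak} extends in the usual way to time-dependent test functions. Apply it
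to $\varphi_s$ multiplied by a smooth cutoff that equals one for $|y|\le R$ and
vanishes for $|y|\ge2R$. The terms containing derivatives of the cutoff
contribute $O(e^{-cR^2+2R})$, by \eqref{expbound}. Letting $R\to\infty$ proves
\eqref{conv}.

\emph{Step 2: the drift vanishes.} Take $k=0$, $t_0=0$ and $\rho_0=\delta_0$, so that
$\nu(dy)=e^{-y}dy$. Integrating $y_+$ in \eqref{conv} and using \eqref{expbound}, we
get $1\le\exp(\kappa T+v(T)/2)$ for all $T>0$. Hence $\kappa\ge0$, and
\eqref{thetakappa} gives $\kappa=0$ and $\theta=1$. This holds for every
ultrafilter, so $\kappa_j\to0$. The assertion on $\ell_j$ follows.

\emph{Step 3: tails of spatial averages.} Take $k=0$ and any pair $(t,\rho)$. Then
\[
  C_T\uparrow\int\frac{|\hat\rho(\omega)|^2}{2|\omega|^a}\,\mu(d\omega)=\infty,
\]
because $\hat\rho(0)=1$ and $\beta<a$. By \eqref{conv} and Lemma~\ref{lem_hom}, the
limit of $\P_j(Y_j(t,\rho)\in dy)$ is $h(t,\rho)e^{-y}dy$ for some
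$h(t,\rho)\in[0,1]$. We need three properties of $h$. For $\eta\in(0,1)$ and $s\ge0$,
\begin{gather}
  h(t,\eta\rho+(1-\eta)\rho')\le h(t,\rho)^\eta\,h(t,\rho')^{1-\eta},\label{h1}\\
  h(t,\delta_x*p_s)=e^{-v(s)/2},\qquad h(t,\rho*p_s)\le e^{-v(s)/2}.\label{h2}
\end{gather}
To prove \eqref{h1}, note that convexity of the positive part gives
\[
  h(t,\eta\rho+(1-\eta)\rho')\,e^{-\eta y-(1-\eta)y'}
  \le\eta\,h(t,\rho)e^{-y}+(1-\eta)\,h(t,\rho')e^{-y'} .
\]
Now let $e^y\downarrow h(t,\rho)$ and $e^{y'}\downarrow h(t,\rho')$. The equality in
\eqref{h2} is \eqref{conv} for the pair $(t+s,\delta_x)$ with $-T=t$. Its value does
not depend on the ultrafilter, so $\E_jY_j(t,\delta_x*p_s)_+\to e^{-v(s)/2}$ in the
ordinary sense. By \eqref{jensen} this convergence is bounded in $x$. Jensen's
inequality with respect to $\rho(dx)$ and dominated convergence give the inequality
in \eqref{h2}.

\emph{Step 4: the inequality in \eqref{h2} is asymptotically sharp.} Fix distinct
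points $z_i=(t_i,x_i)$ and weights $\lambda_i>0$ with sum one. Put
$\bar\rho_T=\sum_i\lambda_i\,\delta_{x_i}*p_{t_i+T}$. Choose $T_0$ and $s$ such that
$0<t_i+T_0<s$ for all $i$. Then the ratio of densities $\bar\rho_{T_0}/p_s$ is bounded.
For $a=2$ this is immediate. For $a<2$ it holds because each $p_r$, $r>0$, is
comparable to $(1+|x|)^{-d-a}$ (Blumenthal and Getoor, 1960). Thus
$p_s=\eta\bar\rho_{T_0}+(1-\eta)\rho'$ for some $\eta\in(0,1)$ and some probability
measure $\rho'$. Convolving with $p_{T-T_0}$ and using \eqref{h1} and \eqref{h2}, we
obtain
\[
  -\frac{v(T-T_0+s)-v(T-T_0)}{2\eta}\le\log h(-T,\bar\rho_T)+\frac{v(T-T_0)}2\le0 .
\]
Consequently,
\begin{align}\label{sharp}
  h(-T,\bar\rho_T)\,e^{v(T)/2}\to1,\qquad T\to\infty .
\end{align}

\emph{Step 5: the increments.} Take $\rho_i=\delta_{x_i}$. In Fourier variables,
\[
  (C_T)_{ii'}=\int\frac{e^{-|t_i-t_{i'}||\omega|^a}-e^{-(t_i+t_{i'}+2T)|\omega|^a}}
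  {2|\omega|^a}\,\cos\big(\omega\cdot(x_i-x_{i'})\big)\,\mu(d\omega),
\]
and $v(T)$ is the same integral with $z_i=z_{i'}=0$. Subtracting and using dominated
convergence gives
\begin{align}\label{CT}
  C_T=v(T)\1\1^\top-\tfrac12\Gamma+o(1),\qquad T\to\infty .
\end{align}
Since $\Gamma$ is strictly conditionally negative definite,
$c_0\1\1^\top-\Gamma/2$ is positive definite for some $c_0$. So is
$C_T-(v(T)-c_0)\1\1^\top$ for large $T$. By \eqref{conv} and Lemma~\ref{lem_hom},
$\nu=e^{-y_0}dy_0\otimes Q$ for a finite measure $Q$.

The image of $\nu_{-T}$ under $y\mapsto\lambda^\top y$ is $h(-T,\bar\rho_T)e^{-y}dy$.
Indeed, $\lambda^\top M_{-T}=Y_j(-T,\bar\rho_T)$. If this variable lies in a fixed
compact set while $|M_{-T}|>R$ for a large $R$, then some coordinate of $M_{-T}$
exceeds $cR$. This event has $\P_j$-mass $O(R^{-q})$, so no mass is lost in the
projection. Projecting \eqref{conv} in the same way gives
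\[
  \int\exp\Big(\sum_{i=1}^k\lambda_i\Delta_i\Big)Q(d\Delta)
  =h(-T,\bar\rho_T)\exp\big(\tfrac12\lambda^\top C_T\lambda\big).
\]
By \eqref{sharp} and \eqref{CT}, the right-hand side tends to
$\exp(-\lambda^\top\Gamma\lambda/4)$. By \eqref{laplace}, the Laplace transforms of $Q$
and $Q_\Gamma$ agree on an open subset of $\R^k$. Hence $Q=Q_\Gamma$.

Thus $\P_j((Y_j(z_i))_i\in\cdot)$ converges vaguely, in the ordinary sense, to the
exponent measure \eqref{expmeas}. All its margins equal $e^{-y}dy$. The masses of the
half-spaces $\{y_i>y\}$ therefore converge as well, so the convergence is weak on
each of them. This gives assertion 1. It also gives the convergence of
$\P_j(Y_j(z_i)>y_i\text{ for some }i)$ to the corresponding value of the exponent
measure, which is assertion 2.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Proposition~\ref{prop_reg}, it suffices to show that $(u_n,\eps_n,n)$ is regular
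along a set of logarithmic density one.

Put $\pi_r(u)=\E(X-u)_+^r/r!$ for $1\le r\le q$, and $\pi_0=\bar F$. We parametrize the
levels below the right endpoint of $F$ by $S(u)=\log(\pi_q(u_0)/\pi_q(u))$, with
inverse $u(S)$. For $S\ge0$ and $u=u(S)$ define
\[
  m(S)=\frac{\pi_q(u)}{\pi_{q-1}(u)},\quad
  w(S)=\frac{m(S)^q}{\pi_q(u)},\quad
  D(S)=\frac{\pi_q(u)\pi_{q-2}(u)}{\pi_{q-1}(u)^2}-1,\quad
  g(S)=\frac{m(S)}{\sigma(u)}.
\]
Then $u'=m$. The function $\log m$ is locally Lipschitz, with derivative $D\ge-1$
almost everywhere. The main task is to prove that $\int_0^L|D|\,dS=o(L)$.

\emph{Step 1: preliminary bounds.} We claim that
\begin{gather}
  \int_0^Lg\,dS=o(L),\qquad\log m(L)\le o(L),\label{g1}\\
  g(S)\ge\zeta\ \Longrightarrow\ \inf_{[S,S+1]}g\ge c(\zeta)>0
  \qquad\text{for each }\zeta>0.\label{g2}
\end{gather}
As $\sigma$ is Lipschitz, $\Psi(x)\ge c\log x-C$ for large $x$. By (A3), all moments
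of $X_+$ are finite. The inequalities of Cauchy--Schwarz and Markov give
$\pi_q(u)\le C_\lambda e^{-\lambda\Psi(u)}$ for $u\ge u_0$ and every $\lambda$. Therefore
$\int_0^Lg\,dS=\Psi(u(L))=o(L)$, and $u(L)\le e^{o(L)}$. Since $D\ge-1$, we have
\begin{align}\label{mu}
  m(S)\le2\big(u(S+1)-u(S)\big),
\end{align}
which completes the proof of \eqref{g1}. The inequality $(1/g)'\le C+1/g$ implies
\eqref{g2}.

\emph{Step 2: a one-sided bound on $D$.} Define
\[
  \Lambda_R(S)=S-S\big(u(S)-R\,m(S)\big),\qquad R\in\N .
\]
We claim that
\begin{align}\label{onesided}
  g(S_j)\to0\ \text{ and }\ \sup_j\Lambda_R(S_j)<\infty\text{ for all }R
  \quad\Longrightarrow\quad\liminf_jD(S_j)\ge0 .
\end{align}
For the sequence $(u(S_j),m(S_j),w(S_j))$ we have
$\E_j(Y_j+R)_+^q=q!\,e^{\Lambda_R(S_j)}$, so it is admissible. Its moments
$\E_j(Y_j^r;Y_j>0)/r!$ equal $1$, $1$ and $1+D(S_j)$ for $r=q$, $q-1$ and $q-2$,
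respectively. Let $\Xi$ be as in Lemma~\ref{lem_mix} and put
$a_r=\int\lambda^{-r-1}\Xi(d\lambda)$. Uniform integrability gives $a_{q-1}=1$ and
$a_{q-2}=1+\lim_jD(S_j)$, while Fatou's lemma gives $a_q\le1$. Since
$a_{q-1}^2\le a_qa_{q-2}$, the limit of $D(S_j)$ is nonnegative along every
ultrafilter. This proves \eqref{onesided}.

\emph{Step 3: $m$ cannot decrease exponentially for long.} For each $\eta>0$ there
are $J_0\ge1$ and $\zeta>0$ with the following property. If $S\ge J_0$ and
$g(S)\le\zeta$, then
\begin{align}\label{step}
  \log m(S)-\log m(S-s)\ge-\eta s\qquad\text{for some }s\in[1,J_0].
\end{align}
Otherwise there are $S_j\ge j$ with $g(S_j)\to0$ and $m(S_j-s)>e^{\eta s}m(S_j)$ for
all $s\in[1,j]$. Then $\Lambda_R(S_j)\le R+1$ for $R\le j-1$. Taking $s=1$, we also find
$S_j'\in[S_j-1,S_j]$ with $D(S_j')<-\eta$. On $[S_j-1,S_j]$ we have $m\le e\,m(S_j)$, so
\[
  u(S_j')-R\,m(S_j')\ge u(S_j)-e(R+1)\,m(S_j).
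\]
Thus $\Lambda_R(S_j')$ is bounded for each $R$. Also $g(S_j')\to0$, by \eqref{g2}. This
contradicts \eqref{onesided}.

\emph{Step 4: $\Lambda_R$ is bounded at most levels.} For fixed $R$, we show that the
upper density of $E_{R,J}=\{S\ge0:\Lambda_R(S)>J\}$ tends to zero as $J\to\infty$.

Fix $\eta$, and take $J_0$ and $\zeta$ from Step 3. Starting at $L$, move to the left as
follows until a point below $J_0$ is reached. From a point with $g\le\zeta$ make a
step as in \eqref{step}. From any other point make a step of length one. By
\eqref{g1} and \eqref{g2}, there are $o(L)$ steps of the second kind. Consider the
increments of $\log m$ over the resulting intervals, taken from left to right. Their
negative parts sum to at most $\eta L+o(L)$. By \eqref{g1}, so do their positive parts.

For $J\ge J_0$ consider the windows $I=[S_0,S_0+J]\subset[J,L]$ with $S_0\in J\N$, and
put $O_I=\max_I\log m-\log m(S_0)$. Since $D\ge-1$, the number $O_I$ is at most
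$2J_0$ plus the sum of the positive increments over the steps that meet $I$. Each
step meets at most three windows. Hence
\[
  \sum_IO_I\le2J_0L/J+3\eta L+o(L).
\]
On $I$ put $U(S)=u(S)-u(S_0)$. If $S\in I\cap E_{R,J}$, then $U(S)<R\,m(S)$, that is,
$(\log U)'(S)>1/R$. We integrate over $[S_0+1,S_0+J]$ and use \eqref{mu} to obtain
\[
  |I\cap E_{R,J}|\le1+R\log\frac{U(S_0+J)}{U(S_0+1)}\le1+R\big(\log(2J)+O_I\big).
\]
The upper density of $E_{R,J}$ is therefore at most
$(1+R\log(2J)+2RJ_0)/J+3R\eta$. Let $J\to\infty$ and then $\eta\to0$.

\emph{Step 5: most levels are regular.} Given $\eta>0$, choose $J_R$ such that
$E_{R,J_R}$ has upper density at most $\eta2^{-R}$. By \eqref{onesided}, there is $R_0$
such that $D(S)\ge-\eta$ whenever $g(S)\le1/R_0$ and $\Lambda_R(S)\le J_R$ for all
$R\le R_0$. These conditions fail on a set of upper density at most $\eta$. Since
$D\ge-1$ and $\eta$ is arbitrary, $\int_0^LD_-\,dS=o(L)$. By \eqref{g1} we also have
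$\int_0^LD\,dS\le o(L)$. Thus
\begin{align}\label{Dsmall}
  \int_0^L|D|\,dS=o(L).
\end{align}
A diagonal argument yields a set $\mathcal S\subset[0,\infty)$ of density one along which
$g(S)\to0$ and $\int_{S-J}^{S+J}|D|\to0$ for every $J$. Along $\mathcal S$ we then have
$(u(S+s)-u(S))/m(S)\to s$ for all $s$. Equivalently,
$\pi_q(u+my)/\pi_q(u)\to e^{-y}$ for all $y$. Convergence of convex functions to a
smooth limit implies convergence of their one-sided derivatives. Applying this $q$
times gives $w\bar F(u+my)\to e^{-y}$. Hence $(u,m,w)$ is regular along $\mathcal S$.

\emph{Step 6: passing to integers.} We have $(\log w)'=1+qD$. By \eqref{Dsmall},
$\log w(L)=L+o(L)$, and the image of $[0,L]\setminus\mathcal S$ under $\log w$ has outer
measure $o(L)$. Let $\mathcal N$ be the set of all $n$ such that $w(S_n)\in[n,n+1)$ for
some $S_n\in\mathcal S$. If $n\notin\mathcal N$ and $w(0)\le n\le w(L)-1$, then the interval
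$[\log n,\log(n+1))$ lies in that image. So $\mathcal N$ has logarithmic density one.

Along $\mathcal N$ we have $S_n\to\infty$ and $w(S_n)\sim n$. Regularity now implies
$u_n=u(S_n)+o(m(S_n))$, $\eps_n\sim m(S_n)$ and $\sigma(u_n)\sim\sigma(u(S_n))$. Therefore
$(u_n,\eps_n,n)$ is regular along $\mathcal N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_all}]
In the Gumbel domain of attraction, $n\bar F(u_n+\eps_ny)\to e^{-y}$ and
$\eps_n=o(\jp{u_n})$ (Resnick, 2008, Section 1.1). Moreover, for each $\eta>0$ and all
large $n$,
\[
  \bar F(u_n+\eps_ny)\le C\,\bar F(u_n)(1+\eta y)^{-1/\eta},\qquad y\ge0
\]
(Davis and Resnick, 1988). Taking $\eta<1/q$ gives \eqref{bdd}. Thus $(u_n,\eps_n,n)$
is regular, and Proposition~\ref{prop_reg} applies. If $\sigma(u)+|b(u)|\ge cu$ for large
$u$, then $\sigma(u)+|b(u)|\ge c'\jp u$ on $[u_0,\infty)$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_adv}]
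Take $q=2$, any $u_0$ with $F(u_0)<1$, and $\vartheta\in(\alpha/4,1/2)$. In the definition
of admissibility, replace \eqref{small} by the requirement that, for some
$S_j\to\infty$,
\begin{align}\label{small2}
  |u_j|\le CS_j^{1/2},\qquad w_j/\eps_j\le Ce^{S_j},\qquad\eps_jS_j^\vartheta\to0 .
\end{align}
We check that Lemma~\ref{lem_lin} remains true. The bounds on $A_j$ and the relations
\eqref{thetakappa} are unchanged. Put $U_j=S_j^{1/2+\eta}$, where $\eta>0$ is so small
that $(1/2+\eta)/\vartheta<2/\alpha$. Since $\ell_j\le C\eps_j^{2/\alpha}$, we have, for
large $j$,
\begin{align}\label{poly}
  \ell_jU_j\le C\eps_j^{\,c},\qquad\log(U_j/\eps_j)\le C\log(1/\eps_j).
\end{align}
Define the field
\[
  Z_j'=(1+|X|+|u_j|+|V|)^2\,|Y_j|\,\1\{\max(|X|,|V|)>U_j\}.
\]
The sub-Gaussian tails and \eqref{small2} give $\sup_z\E_jZ_j'(z)\to0$. Moreover,
$|B_j-\kappa_j|\le C\ell_j^2U_j^2|Y_j|+CZ_j'$. Thus \eqref{envelope} holds up to the
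negligible term $CZ_j'$.

Because $V$ is divergence-free, transport adds the term
$\ell_j\int\nabla f^i_s\cdot V\,Y_j\,dy$ to the drift of $M^i$. Put $r=t_i-s$ and
$R_j^2=8\log(U_j/\eps_j)$. The Gaussian kernel satisfies
\[
  |\nabla p_r|\le r^{-1/2}(R_jp_r+k_r),\qquad k_r\ge0,\qquad
  \int k_r\le Ce^{-R_j^2/8}=C\eps_j/U_j .
\]
Where $\max(|X|,|V|)\le U_j$, we have $|Y_j|\le2U_j/\eps_j$. The additional drift is
therefore bounded in absolute value by
\[
  C\ell_jU_j\,r^{-1/2}\Big(1+R_j\int f^i_s|Y_j|\,dy\Big)+\ell_j\int|\nabla f^i_s|\,Z_j'\,dy .
\]
By \eqref{key} and \eqref{poly}, its $\P_j$-integral over $\Omega_s$ is $o(1)r^{-1/2}$,
uniformly in $s$. This proves Lemma~\ref{lem_lin}. Lemma~\ref{lem_mix} and
Proposition~\ref{prop_reg} follow as before.

In the proof of Theorem~\ref{thm_main}, now take $g(S)=m(S)(1+S)^\vartheta$. The tail
bound gives $u(L)=O(L^{1/2})$, so $\int_0^Lg\,dS=O(L^{\vartheta+1/2})$. Together with
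\eqref{mu} and $D\ge-1$, this proves \eqref{g1} and \eqref{g2}. If $g(S_j)\to0$, then
$S_j\to\infty$, and \eqref{small2} holds because $w(S)=Cm(S)^2e^S$. Steps 2--6 apply
without change.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_ns}]
Let $\|\cdot\|$ be the supremum norm on $\mathbb T^2$. The Biot--Savart kernel is
integrable, so $\|V(t)\|\le C_0\|X(t)\|$. By Theorem~\ref{thm_adv}, it suffices to show
that $\|X(0)\|$ is sub-Gaussian. We use Gaussian isoperimetry, in the spirit of Friz
and Oberhauser (2010).

Let $G$ solve $\partial_tG=\Delta G-\lambda G+\dot W$ with $G(0)=0$. It is a centered
Gaussian element of $C([0,1]\times\mathbb T^2)$. Its Cameron--Martin space consists of
the solutions $G^h$ obtained by replacing $\dot W$ with an element $h$ of the
Cameron--Martin space $\mathcal H$ of the noise. Young's inequality gives
$\iint\varphi(x)\varphi(y)K(x-y)\,dx\,dy\le\|K\|_{L^p}\|\varphi\|^2_{L^{(2p)'}}$. By
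duality, $\|h\|_{L^2_tL^{2p}_x}\le C\|h\|_{\mathcal H}$. For $\delta>0$ put
\[
  H=\inf\Big\{\|h\|_{\mathcal H}:\ \sup_{t\le1}\|G(t)-G^h(t)\|\le\delta\Big\}.
\]
Centered balls have positive Gaussian measure, so $\P(H=0)>0$. The inequality of
Borell (1975) then gives $\P(H>r)\le1-\Phi(r-r_0)$ for all $r>0$ and some finite $r_0$,
where $\Phi$ is the standard normal distribution function.

Fix a realization and an $h$ as in the infimum. Put $G'=G-G^h$ and $Y=X-G'$. Then
$Y(0)=X(0)$ and
\[
  \partial_tY+\nabla\cdot(VY)=\Delta Y-\lambda Y+h-\nabla\cdot(VG').
\]
As $VX$ is bounded on $[0,1]\times\mathbb T^2$, $Y$ is a weak solution in $L^2_tH^1_x$.
We regard this as a linear equation with given $V$, and split $Y$ into two parts. By
the maximum principle, the part due to the initial value is bounded by
$e^{-\lambda t}\|X(0)\|$. The part with zero initial value is bounded on
$[0,1]\times\mathbb T^2$ by
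\[
  C_1\Big(\|h\|_{L^2_tL^{2p}_x}+\sup_{t\le1}\|V(t)G'(t)\|\Big).
\]
This is De Giorgi's estimate (Lady\v zenskaja et al., 1968, Chapter III, Section 7),
which applies since $\frac12+\frac1{2p}<1$. The constant $C_1$ does not depend on $V$.
Indeed, the proof only uses the energy inequalities for $(\pm Y-k)_+$, and a
divergence-free drift drops out of these.

With $X^*=\sup_{t\le1}\|X(t)\|<\infty$ we obtain
\[
  \|X(t)\|\le e^{-\lambda t}\|X(0)\|+\delta+CH+C_0C_1\delta X^*,\qquad0\le t\le1 .
\]
Choose $\delta$ such that $C_0C_1\delta=(1-e^{-\lambda})/4$. Then
$X^*\le2\|X(0)\|+C(1+H)$, and hence
\[
  \|X(1)\|\le\varrho\,\|X(0)\|+C(1+H),\qquad\varrho=\tfrac12(1+e^{-\lambda})<1 .
\]
Iteration gives $\|X(n)\|\le\varrho^n\|X(0)\|+C\sum_{i<n}\varrho^i(1+H_i)$, where each
$H_i$ has the law of $H$. The sum is sub-Gaussian uniformly in $n$, and the first term
tends to zero almost surely. By stationarity, $\|X(0)\|$ is sub-Gaussian.
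\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Berman, S.~M. (1982). Sojourns and extremes of a diffusion process on a fixed
interval. \emph{Adv. Appl. Probab. 14}, 811--832.
\item Blumenthal, R.~M. and R.~K. Getoor (1960). Some theorems on stable processes.
\emph{Trans. Amer. Math. Soc. 95}, 263--273.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math. 30}, 207--216.
\item Brown, B.~M. and S.~I. Resnick (1977). Extreme values of independent stochastic
processes. \emph{J. Appl. Probab. 14}, 732--739.
\item Conus, D., M. Joseph, and D. Khoshnevisan (2013). On the chaotic character of the
stochastic heat equation, before the onset of intermittency. \emph{Ann. Probab. 41},
2225--2260.
\item Dalang, R.~C. (1999). Extending martingale measure stochastic integral with
applications to spatially homogeneous S.P.D.E's. \emph{Electron. J. Probab. 4}.
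\item Das, B., S. Engelke, and E. Hashorva (2015). Extremal behavior of squared Bessel
processes attracted by the Brown--Resnick process. \emph{Stochastic Process. Appl. 125},
780--796.
\item Davis, R. and S. Resnick (1988). Extremes of moving averages of random variables
from the domain of attraction of the double exponential distribution.
\emph{Stochastic Process. Appl. 30}, 41--68.
\item Engelke, S., A. Malinowski, Z. Kabluchko, and M. Schlather (2015). Estimation of
H\"usler--Reiss distributions and Brown--Resnick processes. \emph{J. R. Stat. Soc. Ser.
B 77}, 239--265. (arXiv:1207.6886).
\item Foondun, M., D. Khoshnevisan, and P. Mahboubi (2015). Analysis of the gradient of
the solution to a stochastic heat equation via fractional Brownian motion.
\emph{Stoch. Partial Differ. Equ. Anal. Comput. 3}, 133--158.
\item Friz, P. and H. Oberhauser (2010). A generalized Fernique theorem and
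applications. \emph{Proc. Amer. Math. Soc. 138}, 3679--3688.
\item Ganguly, S. and M. Hegde (2022). Sharp upper tail estimates and limit shapes for
the KPZ equation via the tangent method. (arXiv:2208.08922).
\item Hashorva, E. (2006). On the multivariate H\"usler--Reiss distribution attracting
the maxima of elliptical triangular arrays. \emph{Statist. Probab. Lett. 76}, 2027--2035.
\item Hashorva, E., Z. Kabluchko, and A. W\"ubker (2012). Extremes of independent
chi-square random vectors. \emph{Extremes 15}, 35--42.
\item H\"usler, J. and R.-D. Reiss (1989). Maxima of normal random vectors: between
independence and complete dependence. \emph{Statist. Probab. Lett. 7}, 283--286.
\item Kabluchko, Z. (2010). Stationary systems of Gaussian processes.
\emph{Ann. Appl. Probab. 20}, 2295--2317.
\item Kabluchko, Z., M. Schlather, and L. de Haan (2009). Stationary max-stable fields
associated to negative definite functions. \emph{Ann. Probab. 37}, 2042--2065.
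\item Khoshnevisan, D., K. Kim, C. Mueller, and S.-Y. Shiu (2023). Phase analysis for a
family of stochastic reaction-diffusion equations. \emph{Electron. J. Probab. 28}.
\item Kuksin, S. and A. Shirikyan (2012). \emph{Mathematics of Two-Dimensional
Turbulence}. Cambridge: Cambridge University Press.
\item Lady\v zenskaja, O.~A., V.~A. Solonnikov, and N.~N. Ural'ceva (1968). \emph{Linear
and Quasi-linear Equations of Parabolic Type}. Providence: American Mathematical Society.
\item Liggett, T.~M. (1978). Random invariant measures for Markov chains, and independent
particle systems. \emph{Z. Wahrsch. Verw. Gebiete 45}, 297--313.
\item Lin, F. and Q.~S. Zhang (2019). On ancient solutions of the heat equation.
\emph{Comm. Pure Appl. Math. 72}, 2006--2028.
\item Moinat, A. and H. Weber (2020). Local bounds for stochastic reaction diffusion
equations. \emph{Electron. J. Probab. 25}. (arXiv:1808.10401).
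\item Resnick, S.~I. (2008). \emph{Extreme Values, Regular Variation and Point
Processes}. New York: Springer.
\item Widder, D.~V. (1963). The role of the Appell transformation in the theory of heat
conduction. \emph{Trans. Amer. Math. Soc. 109}, 121--134.
\end{list}

\end{document}
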